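\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\top}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}

\title{Distributed Quantile Regression at Extreme Levels:\\
Nearly Matching Bounds on the Rounds of Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear quantile regression at level $1-q$ when $N=mn$ independent
observations on $p\le n$ covariates are held by $m$ machines and $nq\le p$, so
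that no machine has enough exceedances to fit the model. In each round, about
$M$ machines may post a message of $p\,\mathrm{polylog}(N)$ bits. We show that
in the worst case $T$ rounds reach the tail probability $(p/n)(p/M)^T$ and no
further, up to a polylogarithmic factor per round, provided that $p$, $M/p$ and
$Nq/p$ exceed a power of $\log N$. Above this level, a screening protocol
estimates the coefficients consistently on the scale of the tail. It requires
sub-Gaussian covariates, a density condition at the target quantile and a
finite-precision condition. It allows any shape for the rest of the error
distribution, but is not computationally efficient. If $nq\le1$, one more round
involving all machines gives the rate of the pooled estimator. Below this
level, there is a homoscedastic model with Gaussian covariates and a known
error law in which every protocol fails, whatever its encoding or running time.
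The worst-case number of rounds is therefore of order
$1+\log\{p/(nq)\}/\log(M/p)$.
\end{abstract}

\section{Introduction}

Quantile regression \citep{KB78} at a level close to one describes how the rare
large values of an outcome depend on explanatory variables \citep{C05}. Rarity
is also a main reason for combining data sources. A single hospital or gauging
station may record no event of the size that matters, while a network of them
records many.

The theory of distributed quantile regression has been developed mostly for a
fixed level $\tau$. With $m$ machines holding $n$ observations each in
dimension $p$, \citet{TBZ22} attain the pooled rate in about
$\log m/\log(n/p)$ rounds of $p$-dimensional messages, provided essentially
that $n\gtrsim p$. They motivate the problem by extreme events, and their
Appendix~D proposes a variant for $\tau$ near one, without a theoretical
guarantee. Difficulties arise as soon as the tail probability $q=1-\tau$ falls
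below $p/n$. A machine then has fewer exceedances than parameters, so a local
fit supplies neither a starting value nor a Hessian. If $nq<1$, each local
sample quantile is simply the local maximum, whatever $q$ may be.

The pooled sample can still determine the coefficients whenever $Nq\gg p$,
where $N=mn$. We ask how much interaction is needed to exploit it. Suppose that
about $M$ machines post a vector-sized message in each round. Under the
conditions stated below, and ignoring a polylogarithmic factor per round,
consistent estimation in $T$ rounds is possible in the worst case if and only
if
\begin{equation}\label{law}
 q\ \gtrsim\ \frac pn\Big(\frac pM\Big)^{T}.
\end{equation}
Local computation thus buys a return period of $n/p$, and each round multiplies
it by $M/p$. When all machines take part, \eqref{law} reads
$Nq\gtrsim p^2(p/m)^{T-1}$. A one-shot method needs about $p^2$ exceedances in
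the pooled sample, although about $p$ suffice without communication
constraints.

The upper bound, in Section~\ref{sec2}, comes from repeatedly discarding
observations that lie too low to matter. A fit at a less extreme level may
cross the target hyperplane and so discard the exceedances themselves. We
prevent this by screening with the lower envelope of a few hyperplanes, drawn
from the solution of a zero-sum game. The lower bound, in Section~\ref{sec3},
is the main contribution. It covers arbitrary encodings and arbitrary reuse of
the data, and it holds for independent, identically distributed observations
from a linear model with a known error distribution.

\medskip\noindent
{\sc Notation}: We write $L=\lceil\log N\rceil$, $\Sigma=\EE(xx^\T)$,
$\Omega=\Sigma^{-1}$ and $\|u\|_{\Sigma}^2=u^\T\Sigma u$, and define
$\|u\|_\Omega$ similarly. A \emph{record} is one observation $(y_i,x_i)$. The
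density of $\mathcal N(0,s^2I)$ is $\phi_s$. Throughout, $N$ is sufficiently
large. The threshold for $N$, the constants $c,C$ and those implicit in
$\lesssim$ and $\asymp$ depend only on $\underline f,\bar f,\upsilon_1$ below
and on the exponent $A$ of Theorem~\ref{thm:lower}.

\section{Distributed Estimation of Extreme Regression Quantiles}\label{sec2}

\subsection{Model and communication constraint}

Each machine holds $n$ independent copies of $(y,x)\in\RR\times\RR^p$, where
$x_1\equiv1$ and
\[
 y=x^\T\beta^*+\varepsilon,\qquad \PP(\varepsilon>0\mid x)=q .
\]
Only the conditional quantile at level $\tau=1-q$ is assumed to be linear. We
impose the following conditions.

\medskip\noindent
(C1). For some $\sigma>0$, the error $\varepsilon$ has a conditional density on
$[-\sigma,\sigma]$ that lies between $\underline f q/\sigma$ and
$\bar f q/\sigma$ almost surely, where $\bar f\ge\underline f>0$.

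\smallskip\noindent
(C2). The matrix $\Sigma$ is positive definite, and
$\PP(|x^\T u|\ge\upsilon_1t\|u\|_\Sigma)\le2e^{-t^2/2}$ for all $u\ne0$ and
$t\ge0$.

\smallskip\noindent
(C3). Let $R=\exp(L^3)$ and $w=(y,x_2,\dots,x_p)$. Then $\|\beta^*\|_\infty$,
$\sigma$ and $1/\sigma$ are at most $R$, and $\PP(\|w\|_\infty>R)\le N^{-3}$.
The laws of $w$ and $w+h$ are within $N^{-3}$ in total variation whenever
$\|h\|_\infty\le1/R$.

\medskip
The number $\sigma$ is the scale of the tail at the target quantile. It need not
be known, and we call an estimator consistent if its error is $o(\sigma)$.
Condition (C1) places no shape restriction on the distribution outside
$[-\sigma,\sigma]$. Condition (C3) says that polylogarithmically many digits
describe the problem. Its last clause excludes discrete covariates, but is used
only to encode records in bits and can be dropped if they are sent exactly.
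Under (C1) and (C2), and for $Nq\ge C(p+L)$, the pooled Koenker--Bassett
estimator has error $\lesssim\sigma\sqrt{(p+L)/(Nq)}$ with high probability; see
Lemma~\ref{lem:fit}.

A \emph{$(T,M,b)$-protocol} for a family of distributions runs for $T\ge1$
rounds. In each round the machines act simultaneously. Each either stays silent
or posts at most $b$ bits on a public board, as a function of its own data, the
earlier posts and a shared random seed. Under every distribution in the family,
the expected number of posts in each round is at most $M$. The estimator
$\wt\beta$ is a function of the board and the seed. Silence, reading and
computation are free, so a coordinator with unlimited broadcasts is covered.
Taking $M=m$ gives the usual model in which every machine reports in every
round.

\subsection{Screening with a lottery of hyperplanes}

Let $\cB=\{\beta\in R^{-3}\mathbb Z^p:\|\beta\|_\infty\le3R\}$, so that
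$\log|\cB|\le5pL^3$. The screening step rests on the following fact.

\begin{lemma}\label{lem:lottery}
Let $V\subset\RR^p$ be finite and nonempty, let $\wt P$ be a distribution on
$\RR^p$, and let $l\ge1$. There is a distribution of
$(\beta_1,\dots,\beta_l)\in V^l$ such that, for every $\beta\in V$,
\[
 \EE\,\wt P\Big\{x:\min_{i\le l}x^\T\beta_i>x^\T\beta\Big\}\le\frac1{l+1}.
\]
\end{lemma}

Set $k=pL^{14}$, $k_0=pL^{13}$ and $J=10L^4$. Given a set $\mathcal A$ of
records and a set $X$ of $k$ covariate vectors, the routine
$\textsc{Screen}(\mathcal A,X)$ forms
\[
 V=\big\{\beta\in\cB:\ y>x^\T\beta\text{ for at most $k$ records in }
 \mathcal A\big\}.
\]
It draws $10L$ independent tuples from the distribution in
Lemma~\ref{lem:lottery}, with $l=L^3$ and $\wt P$ the empirical law of $X$. It
returns the pointwise minimum $s(x)$ of the resulting $J$ hyperplanes, or
$s\equiv-\infty$ if $V$ is empty. Define also
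\[
 n'=\Big\lfloor\frac n{4T+2}\Big\rfloor,\quad \Lambda=\frac M{16kJ},\quad
 \rho_0=\frac1m,\quad
 \rho_t=\min\Big\{\frac{\Lambda^t}m,\ \frac{k_0}{mn'q}\Big\}\ \ (t\ge1).
\]

\medskip\hrule\smallskip\noindent
{\bf Algorithm 1} Distributed extreme quantile regression by screening.
\smallskip\hrule\smallskip
\begin{enumerate}
\item Each machine takes from the first half of its data $2T+1$ disjoint folds
of size $n'$, labelled $0,1,1',\dots,T,T'$. If $n'\ge k$, machine $j$ computes a
threshold $s_j$ by applying \textsc{Screen} to fold $0$ and its first $k$
covariate vectors. Otherwise $s_j\equiv-\infty$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Machine $j$ marks each record of folds $t$ and $t'$ independently with
probability $\rho_t$, and \emph{selects} the marked records with $y>s_j(x)$.
\item If more than $L^4$ records of fold $t'$ are selected, the machine
\emph{retires}: it sets $s_j\equiv+\infty$ and posts no record. Otherwise it
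posts the selected records of fold $t$, up to $4L^4$ of them. Let
$\mathcal A_t$ be the set of posted records.
\item If $t=1$, machines $1,\dots,k$ also post their first covariate vector from
fold $0$. These vectors form $X$, with mean $\bar x$.
\item If $t<T$, compute $s=\textsc{Screen}(\mathcal A_t,X)$ and replace each
$s_j$ by $\max(s_j,s)$.
\end{enumerate}
\item Return a minimizer $\wt\beta$ of
$k_0\,\bar x^\T\beta+\sum_{i\in\mathcal A_T}(y_i-x_i^\T\beta)_+$.
\end{enumerate}
\hrule\medskip

The check function at level $1-q$ equals $u_+-qu$. The last step is therefore a
quantile regression in which the low records enter only through an estimate of
the mean of the covariates.

\begin{theorem}\label{thm:upper}
Assume (C1)--(C3). Let $n\ge\max(p,L^2)$, $pL^{20}\le M\le m$,
$pL^{20}/N\le q\le p/n$ and $1\le T\le L$. If
\begin{equation}\label{upper}
 q\ \ge\ \frac pn\Big(\frac pM\Big)^T L^{20(T+1)},
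\end{equation}
then Algorithm~1 can be implemented as a $(T,M,pL^8)$-protocol, and
\[
 \|\wt\beta-\beta^*\|_\Sigma\lesssim\sigma/L
\]
with probability at least $1-CN^{-2}$.
\end{theorem}

Once a consistent estimate is available, the machines can tell which records
matter. Let each machine post, from the unused half of its data, the sum of the
covariate vectors and the $L^2$ records with the largest residuals
$y_i-x_i^\T\wt\beta$ (all of them if there are fewer). Write $\mathcal I$ for
all the unused records and $\mathcal A$ for the posted ones, and let
\[
 \widehat\beta\in\arg\min_\beta\Big\{q\sum_{i\in\mathcal I}x_i^\T\beta
 +\sum_{i\in\mathcal A}(y_i-x_i^\T\beta)_+\Big\}.
\]

\begin{theorem}\label{thm:pooled}
Assume the conditions of Theorem~\ref{thm:upper}, and suppose that $nq\le1$. The
additional round uses at most $pL^8$ bits from each of the $m$ machines, and
with probability at least $1-CN^{-2}$,
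\[
 \|\widehat\beta-\beta^*\|_\Sigma\lesssim\sigma\sqrt{\frac{p+L}{Nq}} .
\]
\end{theorem}

\begin{remark}
These results concern communication only. The routine \textsc{Screen} solves a
finite game of exponential size, and we do not know whether \eqref{upper} can be
attained in polynomial time under (C1)--(C3). The protocol also forwards
individual records, so it carries no privacy guarantee.
\end{remark}

\section{A Lower Bound for All Protocols}\label{sec3}

\subsection{The number of rounds}

Algorithm~1 spends its messages on records. Gradients, local estimates and
sketches summarize all $n$ observations of a machine, and might be expected to
do much better. The next theorem shows that in the worst case they do not.

\begin{theorem}\label{thm:lower}
Fix $A\ge1$ and put $C_A=2A+15$. Let $L^{C_A}\le p\le n$, $M\ge p$, $T\ge1$ and
\begin{equation}\label{lower}
 \frac1N\ \le\ q\ \le\ \frac pn\Big(\frac pM\Big)^T L^{-C_A(T+1)}.
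\end{equation}
There are a distribution $F$ on $\RR$ and a number $\sigma>0$ with the following
properties. The models
\[
 y=x^\T\beta^*+\varepsilon,\quad (x_2,\dots,x_p)\sim\mathcal N(0,I),\quad
 \varepsilon\sim F\text{ independent of }x,\quad\|\beta^*\|_2\le1,
\]
satisfy (C1)--(C3) with this $\sigma$ and
$(\underline f,\bar f,\upsilon_1)=(0.1,1,2)$. Every $(T,M,pL^A)$-protocol for
this family, even one that knows $F$, satisfies
\[
 \sup_{\|\beta^*\|_2\le1}\PP\big(\|\wt\beta-\beta^*\|_2\ge N\sigma\big)
 \ge1-1/L .
\]
\end{theorem}

The theorem does not require $M\le m$, so networks with $m<p$ are covered by
taking $M=p$.

We describe the construction informally. The law $F$ consists of layers that
become rarer and thinner towards the top. The coefficient vector has $2T+1$
blocks of rapidly decreasing magnitude, and a record is informative about a
block only if its layer is thin enough. In round $t$, block $2t-1$ is still
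unknown. It hides from each machine which of its candidate records belong to the
higher layers, which make up a fraction $\kappa\ll p/M$ of the candidates. Only
about $\kappa M\ll p$ messages then say much about such records. Block $2t$ is
also unknown, and it limits each of these messages to polylogarithmic
information about the later blocks. Hence a round uncovers at most two blocks,
and the last block is never learned.

Let $T^*$ be the least $T$ for which some $(T,M,pL^8)$-protocol has
$\|\wt\beta-\beta^*\|_\Sigma\le\sigma$ with probability at least $1/2$ under
every law satisfying (C1)--(C3). Here the constants are fixed, with
$\underline f\le0.1$, $\bar f\ge1$ and $\upsilon_1\ge2$.

\begin{corollary}\label{cor}
If $L^{31}\le p\le n$, $pL^{40}\le M\le m$ and $pL^{20}/N\le q\le p/n$, then
\[
 \frac{\log\{p/(nq)\}-31\log L}{\log(M/p)+31\log L}\ <\ T^*\ \le\
 \left\lceil\frac{\log\{p/(nq)\}+20\log L}{\log(M/p)-20\log L}\right\rceil .
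\]
In particular, $T^*\asymp1+\log\{p/(nq)\}/\log(M/p)$.
\end{corollary}

This follows by taking logarithms in \eqref{upper}, and in \eqref{lower} with
$A=8$. In polynomial regimes the two bounds determine the integer $T^*$. If
$M/p=N^{a}$ and $p/(nq)=N^{a'}$ for fixed $a,a'>0$, and $a'/a$ is not an
integer, then $T^*=\lceil a'/a\rceil$ for large $N$.

For example, let all $m=p^{1+a}$ machines report, let $n\ge p$ be polynomial in
$p$, and suppose that each machine expects one exceedance. If $1/a$ is not an
integer, exactly $\lceil1/a\rceil$ rounds are needed. At a fixed quantile level,
by contrast, consistency needs no communication at all when $n\gg p$. Read as a
statement about cost, Theorems~\ref{thm:upper} and~\ref{thm:lower} say that in
their common range a fixed number $T$ of rounds takes
$p^2\{p/(nq)\}^{1/T}$ bits in total, up to logarithmic factors, when each post
is charged as a vector.

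\begin{remark}
Theorem~\ref{thm:lower} is a worst-case statement. The law $F$ has a short upper
tail and depends on $(N,n,p,q,T)$; particular error laws may need fewer rounds.
The theorem does not address fixed $p$, or individual messages much longer than
a vector.
\end{remark}

\subsection{Comparison with prior work}

Distributed quantile regression at non-extreme levels has been treated by
averaging \citep{VCC19}, by iterated Newton-type steps \citep{CLZ19}, and by
smoothing the surrogate loss of \citet{JLY19} \citep{TBZ22}. More recent
proposals include \citet{CJYZ26} and \citet{LW26}. For extremes without
covariates, \citet{CLZ22} and \citet{DPS24} pool local tail estimates. We know
of no earlier upper or lower bound on the number of rounds for regression
quantiles with $nq\le p$.

Several ingredients of Algorithm~1 are borrowed. Discarding records whose
residual sign is already clear is the preprocessing device of \citet{PK97}, and
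sampling the constraints that remain violated follows \citet{Cl95}.
Lemma~\ref{lem:lottery} is the stable lottery argument from social choice
\citep{CJMW20}. An exponent $1/T$ is familiar from multi-pass selection
\citep{MP80} and low-dimensional linear programming \citep{AKZ19}. Those lower
bounds use adversarial inputs and exact answers, and randomness can change the
picture: the median of a randomly ordered stream needs only doubly
logarithmically many passes in polylogarithmic memory \citep{GM09}. They do not
give the factor $p^2$ or the local gain $n/p$.

Statistical communication lower bounds such as those of \citet{ZDJW13} and
\citet{BGMNW16} chiefly constrain the number of bits. Separations between
interactive and non-interactive protocols for other problems appear in
\citet{DF20} and \citet{ACST22}. Quadratic thresholds for regression on a stream
of independent records appear in \citet{SSV19} and \citet{OAI26}.

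Our proof is a round elimination in the sense of \citet{MNSW98}.
Lemma~\ref{lem:hide} is a continuous analogue of the inner-product bound of
\citet{CG88}. Lemma~\ref{lem:dom} combines a high-moment bound, in the spirit of
\citet{SSV19}, with Markov's polynomial inequality as used by \citet{NS94}.
Lemma~\ref{lem:thin} is a pointwise form of Shearer's inequality
\citep{CGFS86}.

\appendix
\section{Proof of Main Results}

\subsection{Supporting lemmas}

\noindent\emph{Proof of Lemma~\ref{lem:lottery}.}
By the minimax theorem for finite games, it suffices to answer each mixed
strategy for $\beta$. Draw $\beta_1,\dots,\beta_l$ independently from that same
strategy. For fixed $x$, the $l+1$ inner products are exchangeable, so
$x^\T\beta$ is their strict minimum with probability at most $1/(l+1)$.\qed

\begin{lemma}\label{lem:fit}
Assume (C1) and (C2). Take $N_1$ independent records, mark each independently
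with probability $\rho$, and put $k_1=\rho N_1q$. Let $\cX_i\subset\RR^p$ be
fixed sets, and let $\eta$ satisfy
\[
 N_1^{-1}\textstyle\sum_i\PP(x\notin\cX_i)\le\eta^2,\qquad
 \sqrt{(p+L)/k_1}\le\eta\le c .
\]
With probability at least $1-N^{-3}$, the following holds for every $\bar x$
with $\|\bar x-\EE x\|_\Omega\le\eta$ and every set $\mathcal A$ of marked
records that contains all marked records with $x_i\in\cX_i$ and
$\varepsilon_i>-\sigma/2$. The function
$k_1\bar x^\T\beta+\sum_{i\in\mathcal A}(y_i-x_i^\T\beta)_+$ attains its
minimum, and every minimizer satisfies $\|\beta-\beta^*\|_\Sigma\le C\sigma\eta$.
\end{lemma}

\begin{proof}
We have $(\varepsilon-v)_+-\varepsilon_+=-v\one(\varepsilon>0)+
\varrho(\varepsilon,v)$, where $\varrho(\varepsilon,v)=|v-\varepsilon|$ if
$0<\varepsilon<v$ or $v<\varepsilon\le0$, and $\varrho=0$ otherwise. Define
\[
 h_i(v)=-v\one(\varepsilon_i>0)-|v|\one(\varepsilon_i>0,\,x_i\notin\cX_i)
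 +\varrho(\varepsilon_i,v)\one(|\varepsilon_i|<\sigma/2,\,x_i\in\cX_i).
\]
Whether or not a marked record lies in $\mathcal A$, its contribution to the
change in the objective from $\beta^*$ to $\beta^*+\Delta$ is at least
$h_i(x_i^\T\Delta)$. Let $\chi_i$ indicate that record $i$ is marked and
$\varepsilon_i>-\sigma/2$. Since $h_i\equiv0$ when $\varepsilon_i\le-\sigma/2$,
the change is at least
$k_1\bar x^\T\Delta+\sum_ih_i(\chi_ix_i^\T\Delta)$.

Let $\|\Delta\|_\Sigma=r\le c\sigma$. By (C1), the conditional mean of the last
term of $h_i(v)$ is at least $\underline fqv^2/(2\sigma)$ when $x_i\in\cX_i$ and
$|v|\le\sigma/2$. By (C2) and the Cauchy--Schwarz inequality, the remaining
values of $x_i$ contribute on average at most $Cr^2(\eta+r/\sigma)\le r^2/2$ to
$\EE(x_i^\T\Delta)^2$. Therefore
\[
 \sum_i\EE h_i(\chi_ix_i^\T\Delta)\ge
 -k_1(\EE x)^\T\Delta-k_1\eta r+k_1\underline fr^2/(4\sigma).
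\]

Let $W$ be the supremum of $|\sum_i(1-\EE)h_i(\chi_ix_i^\T\Delta)|$ over
$\|\Delta\|_\Sigma\le r$. Each $h_i$ is $2$-Lipschitz and vanishes at zero.
Symmetrization and the contraction principle \citep[Theorem~4.12]{LT91} give
$\EE e^{\lambda W}\le\EE\exp(8\lambda r\|\sum_i\epsilon_i\chi_ix_i\|_\Omega)$,
where the $\epsilon_i$ are Rademacher signs. We have
$\PP(\chi_i=1\mid x_i)\le(1+\bar f)\rho q$. By (C2) and a $1/2$-net of the
sphere, the last expectation is at most $5^p\exp(Ck_1\lambda^2r^2)$ for
$0<\lambda r\le1/16$. Taking $\lambda r=\sqrt{(p+L)/k_1}$ shows that
$W\le Ck_1\eta r$ with probability at least $1-N^{-3}$.

On this event the change in the objective is at least
$k_1r\{\underline fr/(4\sigma)-C\eta\}$ on the whole sphere of radius $r$. This
is positive for $r=C'\sigma\eta$, and convexity completes the proof.
\end{proof}

We also use the standard consequence of (C2) that the mean of $N_1$ covariate
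vectors is within $C\sqrt{(p+L)/N_1}$ of $\EE x$ in $\|\cdot\|_\Omega$, with
probability at least $1-N^{-3}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent{\sc Encoding.}
Take independent $U_i$ uniform on $[0,1/R)^p$ from the shared seed, and replace
$w_i$ by $U_i+R^{-1}\lfloor R(w_i-U_i)\rfloor$ at the outset. The rounding error
is uniform on $(-1/R,0]^p$ and independent of $w_i$. By (C3), the rounded sample
is within $N^{-2}$ of the original sample in total variation. A rounded record
with $\|w_i\|_\infty\le R$ is specified by its index and $O(pL^3)$ bits, and
other records are never posted. Each message thus has at most $pL^8$ bits. It
suffices to analyze the algorithm on exact records, and we may discard the
event, of probability at most $N^{-2}$, that some $\|w_i\|_\infty>R$.

\medskip\noindent{\sc A comparison hyperplane.}
Let $\beta^\circ\in\cB$ be nearest to $\beta^*-(3\sigma/4,0,\dots,0)^\T$. By
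(C3),
\begin{equation}\label{circ}
 x^\T\beta^*-\sigma\le x^\T\beta^\circ\le x^\T\beta^*-\sigma/2
 \qquad\text{whenever }\|x\|_\infty\le R .
\end{equation}
We have $n'\ge n/L^2$ and $\Lambda\ge M/(pL^{19})$. The assumptions therefore
give $\rho_t\le\Lambda\rho_{t-1}$ and $\rho_t\le\rho_T=k_0/(mn'q)\le1$ for
$1\le t\le T$.

The number of records with $\varepsilon>-\sigma$ has mean at most
$(1+\bar f)k_0\le k/2$, both in one machine's fold $0$ and among all marked
records of fold $t$. By Chernoff's bound and \eqref{circ}, $\beta^\circ\in V$ in
every call of \textsc{Screen}. Here and below, the exceptional probabilities sum
to $O(N^{-2})$.

By Lemma~\ref{lem:lottery} and Markov's inequality, each tuple has probability
at least $2/3$ of satisfying
$\wt P\{\min_ix^\T\beta_i>x^\T\beta^\circ\}\le3L^{-3}$. So at least one of the
$10L$ tuples satisfies it. Hoeffding's inequality and a union bound over
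$\cB^{L^3}$ show that the empirical and true probabilities of all these events
differ by at most $L^{-3}$. Every call therefore returns a function with
\begin{equation}\label{safe}
 \PP\{s(x)>x^\T\beta^\circ\}\le4L^{-3},
\end{equation}
where the probability refers to a new record.

\medskip\noindent{\sc The number of selected records.}
We show by induction that, after the update in round $t<T$ (after Step~1 when
$t=0$),
\begin{equation}\label{mass}
 \rho_tn'\sum_{j=1}^m\PP\{y>s_j(x)\}\le2kJ .
\end{equation}
A sum of independent indicators with mean above $2k$ is at most $k$ with
probability at most $e^{-k/4}$. This permits a union bound over $\cB$ and the
machines. In Step~1 it follows that $n'\PP(y>x^\T\beta)\le2k$ for all
$\beta\in V$. A record above $s_j$ lies above one of $J$ such hyperplanes, which
gives \eqref{mass} for $t=0$. If $n'<k$, that case is trivial.

In round $t\ge1$, condition on the past and put
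$a_j=\rho_tn'\PP\{y>s_j(x)\}$. By induction, $\sum_ja_j\le2kJ\Lambda=M/8$.
Chernoff's bound for fold $t'$ shows that every retiring machine has
$a_j\ge L^4/2$, and every other machine has $a_j\le2L^4$. Hence at most $m/L^4$
machines retire in this round. Fold $t$ is independent of the retirements. So no
remaining machine selects more than $4L^4$ records from it, and at most $M/4$
are posted in all.

After the retirements, the number of posted records above a fixed $\beta$ is a
sum of independent indicators with mean
$\rho_tn'\sum_j\PP\{y>\max(s_j(x),x^\T\beta)\}$. The union bound shows that this
mean is at most $2k$ for every $\beta\in V$. Summing over the $J$ hyperplanes
proves \eqref{mass}. The expected number of posts in a round is at most
$M/4+k+O(mN^{-2})\le M$.

\medskip\noindent{\sc The final fit.}
Condition on everything that precedes the marking of fold $T$, including fold
$T'$. For a record $i$ on machine $j$, let
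$\cX_i=\{x:\|x\|_\infty\le R,\ s_j(x)\le x^\T\beta^\circ\}$. By \eqref{safe} and
the bound on retirements, the average of $\PP(x\notin\cX_i)$ is at most
$4TL^{-3}+TL^{-4}+N^{-3}\le9L^{-2}$. By \eqref{circ}, every marked record with
$x_i\in\cX_i$ and $\varepsilon_i>-\sigma/2$ is posted. Lemma~\ref{lem:fit} with
$k_1=k_0$ and $\eta=3/L$ gives the result.\qed

\subsection{Proof of Theorem~\ref{thm:pooled}}

With the encoding above, a sum of rounded covariate vectors takes $O(pL^3)$
bits. The records in $\mathcal I$ are independent of $\wt\beta$. By
Theorem~\ref{thm:upper} and (C2), with the stated probability they all satisfy
$|x_i^\T(\wt\beta-\beta^*)|\le\sigma/4$. Since $nq\le1$, we may also assume that
each machine has at most $L^2$ of them with $\varepsilon_i>-\sigma$.

A record with $\varepsilon_i>-\sigma/2$ then has a larger residual than every
record with $\varepsilon_i\le-\sigma$, so it is posted. Apply
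Lemma~\ref{lem:fit} with $\rho=1$, $N_1=|\mathcal I|\ge N/2$, $\cX_i=\RR^p$ and
$\eta=C\sqrt{(p+L)/(Nq)}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $b=pL^A$ and
\begin{gather*}
 G=2T+1,\quad d=\lfloor(p-1)/G\rfloor,\quad K=d/20,\quad
 \delta=N^{-30},\quad\sigma=\delta^{2G+1},\\
 q_1=p/(nL^5),\quad\kappa=(2q/q_1)^{1/T},\quad\nu=\lceil2p/L^5\rceil .
\end{gather*}
Condition \eqref{lower} implies $T\le L$ and $\log(1/\sigma)\le210L^2$, and
hence
\begin{equation}\label{params}
 d\ge\frac p{4L},\qquad\kappa M\le pL^{-C_A},\qquad\nu\le K/4,\qquad
 (2N/\sigma)^\nu\le e^{K}.
\end{equation}

\medskip\noindent{\sc Step 1: the model.}
Each record has a latent \emph{depth} $D\in\{0,\dots,G\}$ with
\[
 \PP(D\ge1)=q_1,\qquad\PP(D\ge2t)=\PP(D\ge2t+1)=q_1\kappa^t\quad(1\le t\le T).
\]
Thus $\PP(D=G)=2q$. Let $U$ be uniform on $[1,2]$ and $\zeta$ standard normal,
with $D,U,\zeta$ independent, and set
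\[
 \varepsilon'=-\delta^{2D+1}U\,\one(D<G)+\sigma\zeta .
\]
When $D<G$, the first term is below $-\sigma/\delta$. Consequently
$\PP(\varepsilon'>0)\ge q>\PP(\varepsilon'>\sigma)$, and the density of
$\varepsilon'$ on $[-\sigma,2\sigma]$ lies between $0.1q/\sigma$ and $q/\sigma$.
Let $\varepsilon_\tau\in[0,\sigma]$ be its $(1-q)$-quantile, and let $F$ be the
law of $\varepsilon'-\varepsilon_\tau$. Conditions (C1) and (C2) hold. A shift
$h$ changes the law of $w$ by at most $3\sqrt p\,\|h\|_\infty/\sigma$ in total
variation, so (C3) holds as well.

Split $Gd$ of the Gaussian covariates into blocks $z_1,\dots,z_G\in\RR^d$. Draw
$\theta=(u_1,\dots,u_G)$ with independent $u_g\sim\mathcal N(0,I_d/d)$, and take
\[
 \beta^*=(\varepsilon_\tau,\ \delta^2u_1,\ \dots,\ \delta^{2G}u_G,\ 0).
\]
Then $\|\beta^*\|_2\le1$ except with probability $Ge^{-cd}$. We replace the
response by
\begin{equation}\label{ideal}
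 y=\sum_{g\le D}\delta^{2g}z_g^\T u_g+\varepsilon' .
\end{equation}
Because $U$ is uniform, omitting the terms with $g>D$ changes the conditional law
of $y$ by at most $\delta^{-2D-1}|\sum_{g>D}\delta^{2g}z_g^\T u_g|$ in total
variation. This has mean at most $2\delta$, so the joint law of $\theta$ and the
data changes by at most $2N\delta$.

From now on $\PP$ denotes the joint law under \eqref{ideal}. The expected number
of posts per round is at most $2M$ under $\PP$. We condition on the shared seed
throughout. The number of posts enters our bounds linearly, so they can be
averaged over the seed.

\medskip\noindent{\sc Step 2: comparison laws.}
For a given machine, let $S_g$ be the set of its records with $D_i\ge g$. We have
$|S_1|\le\nu$ except with probability $N^{-20}$. Let $Z$ be the matrix with rows
$z_{ig}^\T$ for $i\in S_g$, and for these records put
$Y_i=\delta^{-2g}(y_i-\sum_{h<g}\delta^{2h}z_{ih}^\T u_h)$. By \eqref{ideal},
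\begin{equation}\label{Y}
 Y=Zu_g+e+s\zeta,\qquad s=\sigma\delta^{-2g}\in[\sigma,\delta],
\end{equation}
where
\[
 e_i=\sum_{g<h\le D_i}\delta^{2(h-g)}z_{ih}^\T u_h
 -\delta^{2(D_i-g)+1}U_i\one(D_i<G).
\]
The vector $e$ involves neither $u_g$ nor block $g$ of the covariates, and
$\EE\|e\|_2\le3N\delta$.

Let $\lambda_l=l\delta/(4d^2)$ for $l=1,\dots,4d^2$. Draw $l$ uniformly, and then
draw $\xi\sim\mathcal N(0,(1+1/\nu)\lambda_lI)$ in $\RR^{S_g}$, using fresh
randomness. Write $P_\theta$ for the law of one machine's data. Write
$H^g_\theta$ for the law obtained when $e$ is replaced by $\xi$ in \eqref{Y}. It
depends on $\theta$ only through $u_1,\dots,u_g$. Let $\PP_{j,g}$, with
expectation $\EE_{j,g}$, be the joint law in which this replacement is made on
machine $j$ alone. The depths are retained as latent variables under
$\PP_{j,g}$.

\medskip\noindent{\sc Step 3: transcripts.}
Let $\Pi_t$ be the board after round $t$. Let $\Pi^j_{t-1}$ consist of
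$\Pi_{t-1}$ and the action of machine $j$ in round $t$. For a value $\pi$ of
either variable, let $\mathcal R_{i}(\pi)$ be the set of data on which machine
$i$ would act as $\pi$ prescribes, given the earlier posts in $\pi$. The value
$\pi$ occurs exactly when every machine $i$ has its data in $\mathcal R_i(\pi)$.
A machine has at most $2^{(b+1)T}$ possible sequences of actions. Hence, for any
probability laws $\mu_1,\dots,\mu_m$,
\begin{equation}\label{rect}
 \sum_\pi\prod_{i=1}^m\mu_i\{\mathcal R_i(\pi)\}=1,\qquad
 \sum_\pi\prod_{i\ne j}\mu_i\{\mathcal R_i(\pi)\}\le2^{(b+1)T}.
\end{equation}

Define, with $0/0=1$,
\[
 \ell_{j,t}=\frac{P_\theta\{\mathcal R_j(\Pi_t)\}}
 {H^{2t}_\theta\{\mathcal R_j(\Pi_t)\}},\qquad
 \cE_t=\bigcap_{t'=1}^t\Big\{\sum_{j=1}^m\log_+\ell_{j,t'}\le K\Big\}.
\]
The event $\cE_t$ is determined by $(\theta,\Pi_t)$, and $\cE_0$ is the whole
space. The variable $\ell_{j,t}$ is the likelihood ratio of
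$(\theta,\Pi^j_{t-1})$ between $\PP$ and $\PP_{j,2t}$.

Next, hold the responses of machine $j$, and all its covariates outside block
$g$, at their observed values. Let $\alpha$ be the probability of
$\mathcal R_j(\pi)$ when the whole of block $g$ is redrawn from the standard
Gaussian law. Let $\alpha'$ be that probability when only the rows outside $S_g$
are redrawn. Put
\[
 \iota_{j,g}(\pi)=\log(\alpha'/\alpha).
\]
This measures what the messages of the machine say about $Z$. Call machine $j$
\emph{exposed in round $t$} if $\iota_{j,g}(\Pi_t)>K$ for $g=2t$ or $g=2t+1$. Let
$\cK_{j,t}$ be the event that it is not exposed in any of rounds $1,\dots,t$.
These variables and events are defined by the same formulas under $\PP_{j,g}$.

\medskip\noindent{\sc Step 4: three lemmas.}
Fix $1\le t\le T$, a machine $j$ and $g\in\{2t-1,2t\}$. Let $\Pi$ be $\Pi_{t-1}$
or $\Pi^j_{t-1}$. A \emph{product test} is a variable $\Psi=\psi\psi'$ with
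factors in $[0,1]$, where $\psi$ is a function of $\Pi$ and the data and depths
of machine $j$, and $\psi'$ is a function of $(\Pi,\theta)$ that vanishes outside
$\cE_{t-1}$. The following lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:hide}
If $\psi$ vanishes whenever $\iota_{j,g}(\Pi)>K$, then
$|\EE\Psi-\EE_{j,g}\Psi|\le N^{-10}$.
\end{lemma}

\begin{lemma}\label{lem:dom}
There is a number $\Gamma\ge1$ with $\log\Gamma\le CL^{A+4}$ such that every
product test satisfies $\EE\Psi\le\Gamma\,\EE_{j,g}\Psi+N^{-10}$.
\end{lemma}

\begin{lemma}\label{lem:thin}
Let $\mathcal F$ be an event determined by $\theta$, the data of all machines and
the truncated depths $\min(D_i,2t-1)$. Then
\[
 \PP_{j,2t-1}(\mathcal F,\ j\text{ is exposed in round }t)\le
 \kappa L^{A+3}\,\PP_{j,2t-1}(\mathcal F,\ j\text{ has posted by round }t)
 +N^{-10}.
\]
\end{lemma}

\medskip\noindent{\sc Step 5: few machines are exposed.}
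Take $\mathcal F=\cE_{t-1}\cap\cK_{j,t-1}$ in Lemma~\ref{lem:thin}. The action of
machine $j$ in round $t$ is a function of its data and $\Pi_{t-1}$. So the
indicators on both sides of that lemma are product tests with $\Pi=\Pi_{t-1}$. On
$\cK_{j,t-1}$ we have $\iota_{j,2t-1}(\Pi_{t-1})\le K$; for $t=1$ this quantity
is zero. Applying Lemma~\ref{lem:hide} with $g=2t-1$ to both sides gives
\[
 \PP(\cE_{t-1},\ \cK_{j,t-1},\ j\text{ is exposed in round }t)\le
 \kappa L^{A+3}\,\PP(j\text{ has posted by round }t)+3N^{-10}.
\]
The events $\cE_t$ decrease. Summing over the machines and over the first round
of exposure, and using \eqref{params}, we obtain
\begin{equation}\label{exposed}
 \sum_{j=1}^m\PP(\cE_{t-1}\setminus\cK_{j,t})\le2T^2\kappa ML^{A+3}+1
 \le3pL^{A+5-C_A}.
\end{equation}

\medskip\noindent{\sc Step 6: the likelihood ratio stays small.}
Now take $\Pi=\Pi^j_{t-1}$ and $g=2t$. Let $\psi'$ indicate
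$\cE_{t-1}\cap\{\ell_{j,t}>1\}$, and let $\psi$ indicate $\cK_{j,t}$. By
Lemma~\ref{lem:hide},
\begin{equation}\label{tv}
 \EE\big\{(1-1/\ell_{j,t})_+;\ \cE_{t-1}\big\}=\EE\psi'-\EE_{j,2t}\psi'
 \le\PP(\cE_{t-1}\setminus\cK_{j,t})+N^{-10}.
\end{equation}
Put $\Gamma'=N^{10}\Gamma$. The event $\{\ell_{j,t}>\Gamma'\}$ has probability at
most $1/\Gamma'$ under $\PP_{j,2t}$. Lemma~\ref{lem:dom} with $\psi=1$ therefore
gives
\begin{equation}\label{cap}
 \PP(\cE_{t-1},\ \ell_{j,t}>\Gamma')\le2N^{-10}.
\end{equation}
For $1\le\ell\le\Gamma'$ we have $\log\ell\le(1+\log\Gamma')(1-1/\ell)$, and
$1+\log\Gamma'\le L^{A+5}$. By \eqref{exposed} and \eqref{tv},
\[
 \EE\Big\{\sum_j\log_+\ell_{j,t};\ \cE_{t-1},\ \max_j\ell_{j,t}\le\Gamma'\Big\}
 \le4pL^{2A+10-C_A}=4pL^{-5}.
\]
Since $K\ge p/(80L)$, Markov's inequality and \eqref{cap} give
$\PP(\cE_{t-1}\setminus\cE_t)\le L^{-3}$. Hence $\PP(\cE_T)\ge1-L^{-2}$.

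\medskip\noindent{\sc Step 7: conclusion.}
Let $\mathbb Q$ be the joint law in which every machine has data law
$H^{2T}_\theta$. On $\cE_T$, the likelihood ratio of $(\theta,\Pi_T)$ between
$\PP$ and $\mathbb Q$ is $\prod_j\ell_{j,T}\le e^K$. Under $\mathbb Q$, the
vector $u_G$ is independent of the board. A $\mathcal N(0,I_d/d)$ vector falls in
any given ball of radius $1/4$ with probability at most $e^{-d/2}$.

Since $N\sigma\le\delta^{2G}/4$, the event $\|\wt\beta-\beta^*\|_2<N\sigma$
places $u_G$ in such a ball, determined by the board. Its $\PP$-probability is
thus at most $L^{-2}+e^{K-d/2}$. Returning from \eqref{ideal} to the linear model
and discarding $\|\beta^*\|_2>1$ adds at most $2N\delta+Ge^{-cd}$. The total is
below $1/L$, so some $\beta^*$ in the unit ball has the stated property.\qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{A common representation}

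For Lemmas~\ref{lem:hide} and~\ref{lem:dom}, condition on all $u_h$ with
$h\ne g$. On machine $j$, condition also on the depths, the $U_i$, the covariates
outside block $g$ and the responses outside $S_g$. These variables have the same
law under $\PP$ and $\PP_{j,g}$. They determine $e$, and they are independent of
$u=u_g$, of block $g$ and of $(\zeta_i)_{i\in S_g}$. We may suppose that
$\nu'=|S_g|\le\nu$. The data of machine $j$ are now a function of $Y$, $Z$ and
the remaining rows $Z'$ of block $g$. Define
\[
 f_{\pi,Y}(Z)=\EE_{Z'}\big[\psi\,\one\{\mathcal R_j(\pi)\}\big],\qquad
 h_\pi(u)=\psi'(\pi,\theta)\prod_{i\ne j}P_\theta\{\mathcal R_i(\pi)\},
\]
and, for $v\in\RR^{\nu'}$,
\begin{equation}\label{Phi}
 \Phi(v)=\int_{\|Y\|_\infty\le N}\sum_\pi
 \EE_{Z,u}\big\{f_{\pi,Y}(Z)\,h_\pi(u)\,\phi_s(Y-v-Zu)\big\}\,dY .
\end{equation}
This is the conditional mean of $\Psi\one(\|Y\|_\infty\le N)$ when $e$ is
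replaced by $v$ in \eqref{Y}. In particular, $0\le\Phi(v)\le1$ for \emph{every}
$v$. Under either law, the events $\nu'>\nu$ and $\|Y\|_\infty>N$ have total
probability at most $N^{-12}$. Setting $\Phi=0$ when $\nu'>\nu$, we get
\begin{equation}\label{rep}
 0\le\EE\Psi-\EE\Phi(e)\le N^{-12},\qquad
 0\le\EE_{j,g}\Psi-\EE\Phi(\xi)\le N^{-12}.
\end{equation}

Let $\alpha=\alpha(\pi,Y)$ be as in Step~3, and put
$B(\pi)=\prod_{i\ne j}H_\theta^{2t-2}\{\mathcal R_i(\pi)\}$, with $B=1$ when
$t=1$. Since $g\ge2t-1$, the number $B(\pi)$ does not depend on $u$. By the
definition of $\cE_{t-1}$ and by \eqref{rect},
\begin{equation}\label{bounds}
 h_\pi\le e^KB(\pi),\quad\EE_Zf_{\pi,Y}\le\alpha(\pi,Y),\quad
 \sum_\pi\alpha(\pi,Y)B(\pi)=1,\quad\sum_\pi B(\pi)\le2^{(b+1)T}.
\end{equation}

Write $\phi_s(v)=\int e^{\mathrm i\omega^\T v}\mu(d\omega)$, where
$\mu(d\omega)=(2\pi)^{-\nu'}e^{-s^2\|\omega\|_2^2/2}d\omega$ has total mass at
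most $\sigma^{-\nu}$. For $\pi$ with $B(\pi)>0$, put
\[
 \bar h=\frac{h_\pi}{e^KB(\pi)}\in[0,1],\qquad
 a_Z(\omega)=\EE_u\big\{\bar h(u)e^{-\mathrm i\omega^\T Zu}\big\}.
\]
Suppose that $\omega$ is at distance more than $d$ from a fixed subspace
$W\subset\RR^{\nu'}$, with orthogonal projection $P_W$. Given $P_WZ$, the vector
$Z^\T\omega$ is Gaussian with covariance $\mathrm{dist}(\omega,W)^2I_d$.
Expanding the square with an independent copy $u'$ of $u$ gives
\begin{equation}\label{fourier}
 \EE\big\{|a_Z(\omega)|^2\,\big|\,P_WZ\big\}\le
 \EE\,e^{-d^2\|u-u'\|_2^2/2}=(1+2d)^{-d/2}\le e^{-2d}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:hide}}

The assumption on $\psi$ gives $f_{\pi,Y}\le e^K\alpha(\pi,Y)$. Insert the
Fourier representation of $\phi_s$ in \eqref{Phi}, and write $\Phi=\Phi_1+\Phi_2$
according to whether $\|\omega\|_2\le d$ or $\|\omega\|_2>d$. By \eqref{fourier}
with $W=\{0\}$, together with \eqref{bounds} and \eqref{params},
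\[
 \sup_v|\Phi_2(v)|\le(2N/\sigma)^\nu e^{2K}e^{-d}\le e^{-d/2}.
\]
Thus $|\Phi_1|\le2$ everywhere.

Bernstein's inequality states that if a bounded function on $\RR$ is the Fourier
transform of a finite measure on $[-d,d]$, then its derivative is at most $d$
times its supremum norm. Applied along lines, it shows that $\Phi_1$ is
$2d$-Lipschitz. Since $\EE\|e\|_2\le3N\delta$ and
$\EE\|\xi\|_2\le\sqrt{2N\delta}$,
\[
 |\EE\Phi(e)-\EE\Phi(\xi)|\le2d\big(3N\delta+\sqrt{2N\delta}\big)+2e^{-d/2}
 \le N^{-13}.
\]
Together with \eqref{rep}, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:dom}}

Put $r=\lceil2(b+1)T/d\rceil+1$, so that $r\le CL^{A+2}$. Fix $\pi$, and let
\[
 F_Z(v)=\EE_u\{\bar h(u)\phi_s(v-Zu)\}
 =\int e^{\mathrm i\omega^\T v}a_Z(\omega)\,\mu(d\omega)\ \in[0,\sigma^{-\nu}].
\]

\noindent{\sc The spectrum lies near a small subspace.}
Define
\[
 \Xi(Z)=\int\prod_{i=1}^r|a_Z(\omega_i)|^2\,
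 \one\big\{\mathrm{dist}\big(\omega_i,\mathrm{span}(\omega_1,\dots,\omega_{i-1})
 \big)>d\big\}\,\mu(d\omega_i).
\]
Applying \eqref{fourier} successively for $i=r,\dots,1$ gives
$\EE\,\Xi\le(\sigma^{-\nu}e^{-2d})^r$. Call $Z$ \emph{regular} if
$\Xi(Z)<e^{-rd}$. By Markov's inequality, $Z$ is irregular with probability at
most $e^{-rd/2}$. For regular $Z$ there is a subspace $W$ of dimension less than
$r$ such that
\begin{equation}\label{far}
 \int_{\mathrm{dist}(\omega,W)>d}|a_Z(\omega)|^2\,\mu(d\omega)\le e^{-d}.
\end{equation}
Otherwise, integrating $\omega_r,\dots,\omega_1$ in turn would give
$\Xi(Z)\ge e^{-rd}$.

\medskip\noindent{\sc A pointwise bound.}
Fix a regular $Z$ and a point $v$, and write $P_\perp=I-P_W$. For
$0\le\lambda\le\delta$, let $\varphi(\lambda)\ge0$ be the value at $v$ of the
convolution of $F_Z$ with $\mathcal N(0,\lambda P_\perp)$:
\[
 \varphi(\lambda)=\int e^{\mathrm i\omega^\T v}a_Z(\omega)\,
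 e^{-\lambda\|P_\perp\omega\|_2^2/2}\,\mu(d\omega).
\]
By \eqref{far} and the Cauchy--Schwarz inequality, the region
$\|P_\perp\omega\|_2>d$ contributes at most $(\sigma^{-\nu}e^{-d})^{1/2}$. On the
remaining region, $\lambda\|P_\perp\omega\|_2^2\le1$. Expanding the last
exponential to degree $d$ there leaves an error of at most
$\sigma^{-\nu}/(d+1)!$. Thus $\varphi$ is within $e^{-2d/5}$ of a real polynomial
$Q$ of degree at most $d$, uniformly on $[0,\delta]$.

Markov's polynomial inequality states that $\sup|Q'|\le2d^2\delta^{-1}\sup|Q|$ on
this interval. Every point of the interval is within $\delta/(4d^2)$ of some
$\lambda_l$. Hence $\sup|Q|\le2\max_l|Q(\lambda_l)|$, and
\begin{equation}\label{markov}
 F_Z(v)=\varphi(0)\le2\sum_l\varphi(\lambda_l)+e^{-d/3}.
\end{equation}

Now $F_Z$ is the convolution of a nonnegative measure with $\phi_s$, so we may
compare Gaussian densities pointwise. The density of
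$\mathcal N(0,s^2I+\lambda P_\perp)$ is at most
$\{(s^2+\lambda)/s^2\}^{r/2}\le\sigma^{-r}$ times that of
$\mathcal N(0,(s^2+\lambda)I)$. The density of $\mathcal N(e,(s^2+\lambda)I)$ is
at most
\[
 (1+1/\nu)^{\nu/2}\exp\{\nu\|e\|_2^2/(2\lambda)\}
\]
times that of $\mathcal N(0,\{s^2+(1+1/\nu)\lambda\}I)$. Since
$\lambda_l\ge N^{-33}$, this factor is at most $3$ for $\lambda=\lambda_l$
whenever $\|e\|_2\le N^{-17}$. For such $e$, taking $v=Y-e$ in \eqref{markov}
gives
\begin{equation}\label{point}
 F_Z(Y-e)\le\Gamma\,\EE_\xi F_Z(Y-\xi)+e^{-d/3},\qquad
 \Gamma=24d^2\sigma^{-r}.
\end{equation}
Note that $\log\Gamma\le CL^{A+4}$.

\medskip\noindent{\sc Summation.}
The summand in \eqref{Phi} equals $e^KB(\pi)\EE_Z\{f_{\pi,Y}(Z)F_Z(Y-v)\}$. Use
\eqref{point} for regular $Z$, and $f_{\pi,Y}F_Z\le\sigma^{-\nu}$ for irregular
$Z$. By \eqref{bounds},
\[
 \Phi(e)\le\Gamma\,\EE_\xi\Phi(\xi)+(2N)^\nu e^{K-d/3}
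 +(2N/\sigma)^\nu e^K2^{(b+1)T}e^{-rd/2}.
\]
By \eqref{params} and the choice of $r$, the last two terms sum to at most
$e^{-d/5}$. Finally, $\PP(\|e\|_2>N^{-17})\le3N^{-12}$, and \eqref{rep} completes
the proof.\qed

\subsection{Proof of Lemma~\ref{lem:thin}}

Work under $\PP_{j,2t-1}$, fix $g\in\{2t,2t+1\}$, and write $S=S_g$. Two
properties of this law are used. First, no response on machine $j$ involves block
$g$. Second, the data depend on the depths of that machine only through
$\min(D_i,2t-1)$. Given the variables that determine $\mathcal F$, each member of
$S_{2t-1}$ therefore belongs to $S$ with probability $\kappa$. Number the records
so that $S_{2t-1}=\{1,\dots,\nu'\}$. We may suppose that $\nu'\le\nu$.

Condition for the moment on $\theta$, the data of the other machines, and all
data and depths of machine $j$ except block $g$. The rows $z_i$ of that block are
independent standard Gaussian vectors; call their joint law $\gamma$. The actions
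of machine $j$ in rounds $1,\dots,t$ partition the possible blocks into at most
$2^{(b+1)T}$ cells. At most one cell corresponds to silence throughout. The cell
$\cC$ containing the observed block is the section of $\mathcal R_j(\Pi_t)$. Put
\[
 c_i=\log\frac{\gamma(\cC\mid z_1,\dots,z_i)}
 {\gamma(\cC\mid z_1,\dots,z_{i-1})},\qquad i\le\nu' .
\]
These variables do not depend on $S$. Given $\cC$, and relative to the Gaussian
law, $e^{c_i}$ is the conditional density of $z_i$ given its predecessors, and
$\exp\{\iota_{j,g}(\Pi_t)\}$ is the density of $(z_i)_{i\in S}$. Let $\chi$
indicate that machine $j$ has posted by round $t$. Each of the following bounds
fails with probability at most $2e^{-K/8}$.
\begin{enumerate}
\item[(i)] $\sum_ic_i\le(b+1)T\chi+K/8$. The sum is at most
$\log\{1/\gamma(\cC)\}$, and the bound follows by counting the silent and the
non-silent cells separately.
\item[(ii)] $\sum_i(-c_i)_+\le\nu+K/8$. Given $\cC$ and the preceding rows,
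$e^{-c_i}$ has mean at most $1$, so $e^{(-c_i)_+}$ has mean at most $2$. Apply
Markov's inequality to the product.
\item[(iii)] $\iota_{j,g}(\Pi_t)\le\sum_{i\in S}c_i+K/8$. Factor the density of
$(z_i)_{i\in S}$ into conditional densities given the predecessors in $S$. Given
$\cC$, the mean of $\exp\{\iota_{j,g}(\Pi_t)-\sum_{i\in S}c_i\}$ is at most the
$\gamma$-integral of these factors times $\prod_{i\le\nu',\,i\notin S}e^{c_i}$.
Integrating the rows in decreasing order shows that this is at most $1$.
\end{enumerate}

By (i), (ii) and $\nu\le K/4$,
\begin{equation}\label{cost}
 \sum_{i\le\nu'}(c_i)_+\le(b+1)T\chi+K/2 .
\end{equation}
By (iii), $\iota_{j,g}(\Pi_t)>K$ requires $\sum_{i\in S}(c_i)_+>7K/8$. Under
\eqref{cost}, this is impossible when $\chi=0$. When $\chi=1$, condition instead
on the variables that determine $\mathcal F$. They also determine $\chi$, the
$c_i$ and the event \eqref{cost}. Markov's inequality over $S$ bounds the
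conditional probability by
\[
 \kappa\,\frac{(b+1)T+K/2}{7K/8}\le\frac{\kappa L^{A+3}}2 .
\]
Summing over the two values of $g$ and adding the exceptional probabilities
proves the lemma.\qed

\end{document}
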